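\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rp}{\operatorname{Re}}
\newcommand{\ip}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Robust regulation with an uncertain time scale]{Robust Regulation of Port-Hamiltonian Systems with an Uncertain Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear time-invariant regulation of a boundary controlled port-Hamiltonian system whose Hamiltonian density is known only up to a constant factor near one. The coefficients are assumed smooth near the endpoints. For systems of any order, if some proper controller solves the problem with exponentially stable closed-loop transfer functions, then so does a controller that is bounded at infinity in a sector wider than a half-plane. For regularly diagonalizable first-order systems with constant multiplicities and no hidden unstable modes, a finite-dimensional controller suffices, and we give a necessary and sufficient solvability test. A second-order example shows that finite-dimensional controllers do not suffice in general. Finally, a lossless system of any order with separated boundary conditions, actuated at one end and measured at the other, cannot be robustly stabilized: every controller with a polynomially bounded transfer function fails for a residual set of factors.
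\end{abstract}

\maketitle

\section{Introduction}

Port-Hamiltonian systems on an interval describe strings, beams and transport processes through a differential expression and a Hamiltonian density $\HH$ that carries the material parameters. Humaloja and Paunonen \cite{HP} proved that a controller containing an internal model regulates a boundary control system robustly. For impedance passive systems with full control and measurement they constructed such a controller from a static feedback and a finite-dimensional part.

As is usual in internal model theory, this robustness is conditional: regulation survives those perturbations that leave the closed loop exponentially stable. Small bounded perturbations do so, but an error in $\HH$ is an unbounded perturbation. The simplest such error replaces $\HH$ by $c\HH$ with a constant $c$ near $1$. It changes all wave speeds by a common factor and turns the transfer function $P(s)$ into $P(s/c)$. We ask which plants can be regulated in spite of this error when the controller may be infinite-dimensional and the ports need not be passive, complete or collocated.

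The main contribution is a result on what a robust controller can do at high frequencies: its value at one point, used as a static gain, must stabilize the plant in a whole band of frequencies (Proposition \ref{prop:freeze}). This has three consequences. In those concerning port-Hamiltonian systems, the coefficients are smooth near the endpoints.
\begin{enumerate}
\item For every plant with a mild regularity property, including port-Hamiltonian systems of any order, the problem is solvable by a proper controller if and only if it is solvable by a \emph{sectorial} one (Theorem \ref{thm:main}). Delay lines and copies of the wave dynamics in the controller therefore do not enlarge the class of plants that can be regulated robustly.
\item For regularly diagonalizable first-order systems with constant multiplicities and no hidden unstable modes, the problem is solvable if and only if a finite-dimensional controller with feedthrough solves it. This is decided by an exponential polynomial and the usual condition on transmission zeros (Theorem \ref{thm:first}). For order two, infinite-dimensional controllers can be necessary (Section \ref{sec:counter}).
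\item For systems of any order with separated lossless boundary conditions, polynomially bounded feedback from one end to the other cannot robustly give a decay rate beyond the largest internal damping rate (Theorem \ref{thm:noncol}).
\end{enumerate}

Internal model controllers for boundary control systems and passive systems have been developed further in \cite{HKP,LZW,PLR,PP}. Observer-based controllers stabilize non-collocated strings and beams with known parameters \cite{GWY,KGBS}, and observers combine with internal models as in \cite{Pau}. Small delays in the loop are known to destroy stability \cite{Dat,GS,LRW}, but they rule out even collocated damping of a lossless system, which an error in the time scale does not affect. Sensitivity to errors in the delays of a given neutral equation is also classical, see \cite{HVL}. The closest work known to us is by Bastin, Coron and Hayat \cite{BCH}. For two transport equations with sensor and actuator at opposite ends, they show that static feedback fails and that a family of delayed feedbacks is not robust to velocity errors. Our necessary conditions range over all controllers in the stated classes and use only one uncertain parameter. Their proof treats the plant frequency and the controller frequency as separate complex variables, an idea related to stability tests on the bidisc \cite{DMS}.

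Section \ref{sec:pec} describes the control system, and Section \ref{sec:rorp} states the problem and proves the general theorem. Section \ref{sec:phs} introduces port-Hamiltonian systems. Sections \ref{sec:first} and \ref{sec:noncol} treat first-order and non-collocated systems, and Section \ref{sec:ex} contains examples.

We write $\C_\beta=\{s:\rp s>\beta\}$. A matrix function is \emph{stable} if it is bounded and holomorphic on $\C_{-\alpha}$ for some $\alpha>0$. A set is \emph{meagre} if it is a countable union of nowhere dense sets, and \emph{residual} if its complement is meagre. The letter $C$ denotes varying constants.

\section{The plant, exosystem and controller}\label{sec:pec}

The plant is a $p\times m$ transfer function $P$, meromorphic on $\C_{-\alpha}$ for some $\alpha>0$. The perturbed plants are $P_c(s)=P(s/c)$, $c>0$. The exosystem generates an input disturbance $u_d$ and a reference $y_{ref}$. These are linear combinations of $e^{i\omega_1t},\dots,e^{i\omega_qt}$ with distinct real $\omega_k$ and arbitrary coefficients.

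\begin{definition}
A \emph{controller} is an $m\times p$ function $K$ that is meromorphic on $\C_{-\alpha}$ for some $\alpha>0$ and bounded on some right half-plane. It is \emph{finite-dimensional} if it is rational. It is \emph{sectorial} if it extends to a bounded holomorphic function on $\{|s|>R,\ |\arg s|<\theta\}$ for some $R>0$ and $\theta>\pi/2$.
\end{definition}

With $e=y-y_{ref}$ and $\hat u=K\hat e+\hat u_d$, the map from $(u_d,-y_{ref})$ to $(u,e)$ has the transfer function
\[
T(P,K)=\begin{bmatrix}I&-K\\-P&I\end{bmatrix}^{-1}.
\]
We say that $K$ \emph{stabilizes} $P$ if $T(P,K)$ is stable. This holds whenever a well-posed controller produces an exponentially stable well-posed closed loop.

It is convenient to work with the graphs
\[
G(s)=\{(u,P(s)u):u\in\C^m\},\qquad L(s)=\{(K(s)y,y):y\in\C^p\}.
\]
Meromorphic matrices on a half-plane have coprime factorizations over the holomorphic functions. Hence these subspaces extend across the poles and have holomorphic bases. We measure distances between subspaces in the gap metric. The gap between two graphs is at most the norm of the difference of the matrices.

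Let $\Pi$ be the projection onto $G$ along $L$, and put $\nu(G,L)=\|\Pi\|$, with $\nu=\infty$ if $G\cap L\neq\{0\}$. Then
\[
1/\nu(G,L)=\min\{\dist(g,L):g\in G,\ |g|=1\},
\]
so $1/\nu$ is uniformly continuous on the compact product of Grassmannians. Also $T=\Pi\diag(I,-I)+\diag(0,I)$. Thus $K$ stabilizes $P$ if and only if $\nu(G(s),L(s))$ is bounded on some $\C_{-\alpha}$.

\begin{assumption}\label{ass:reg}
For some $\kappa\in(0,1)$, the subspace $G(s)$ has a limit as $s\to\infty$ in $\Omega=\{s:\rp s\ge|s|^{1-\kappa}\}$.
\end{assumption}

This holds, for instance, if $P(s)$ converges uniformly as $\rp s\to\infty$. It does not require $P$ to be bounded on any half-plane.

\section{The robust output regulation problem and sectorial controllers}\label{sec:rorp}

\noindent\textbf{The Robust Output Regulation Problem.} Find one controller $K$ such that, for all $c$ in a neighbourhood of $1$,
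\begin{enumerate}
\item $K$ stabilizes $P_c$;
\item the last $p$ rows of $T(P_c,K)$ vanish at $i\omega_1,\dots,i\omega_q$.
\end{enumerate}

The second item says that the steady-state error is zero. Given the first, it is equivalent to the internal model property
\begin{equation}\label{eq:im}
L(i\omega_k)\subset\C^m\times\{0\},\qquad k=1,\dots,q,
\end{equation}
because these rows agree, up to the signs of columns, with those of $I-\Pi$. Since $G(i\omega_k)$ and $L(i\omega_k)$ are complementary, \eqref{eq:im} forces the condition
\begin{equation}\tag{Z}
\text{$(u,y)\mapsto y$ maps $G(i\omega_k)$ onto $\C^p$ for every $k$.}
\end{equation}
Away from the poles, (Z) means that $P(i\omega_k)$ is surjective.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:reg} the following are equivalent.
\begin{enumerate}[(a)]
\item The robust output regulation problem is solvable.
\item \textup{(Z)} holds, and some controller stabilizes $P_c$ for a non-meagre set of $c>0$.
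\item \textup{(Z)} holds, and some sectorial controller stabilizes $P$.
\item A sectorial controller solves the robust output regulation problem.
\end{enumerate}
\end{theorem}

The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are now clear. The main work is (b)$\Rightarrow$(c).

\subsection{Two finite-dimensional constructions}
The next two lemmas use familiar methods: the low-gain design of \cite{Dav,HaP,HP,RW}, and finite-dimensional stabilization of a plant with finitely many unstable poles \cite[Ch.~9]{CZ}.

\begin{lemma}\label{lem:im}
Suppose that \textup{(Z)} holds and that a sectorial $K$ stabilizes $P$. Then $K(\cdot+\delta)+K_1$ solves the robust output regulation problem for some $\delta>0$ and some strictly proper rational $K_1$.
\end{lemma}

\begin{proof}
For small $\alpha>0$, Cauchy's estimate gives $K'(s)=O(1/|s|)$ as $s\to\infty$ in $\C_{-\alpha}$. Hence $L(cs+\delta)\to L(s)$ uniformly on $\C_{-\alpha/2}$ as $(c,\delta)\to(1,0)$. So every sectorial controller that stabilizes $P$ also stabilizes $P_c$ for $c$ near $1$. Moreover, after a small shift we may assume that $K$ has no pole at any $i\omega_k$.

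Let $T=T(P,K)$, and let $\tilde P$ be its lower left block. If $(u,y)\in G(i\omega_k)$, then $\tilde P(u-Ky)=y$ at $i\omega_k$. By (Z), $\tilde P(i\omega_k)$ has a right inverse $R_k$. Put
\[
K_1(s)=-\epsilon\sum_k\frac{R_k}{s-i\omega_k},\qquad g(s)=1+\epsilon\sum_k\frac1{s-i\omega_k}.
\]
Then $I-\tilde PK_1=gI+\epsilon H$, where $H$ is stable and independent of $\epsilon>0$. Since $\rp g\ge1$ on $\C_0$ and $g(\infty)=1$, we have $|g|\ge1/2$ on some $\C_{-\beta}$. For small $\epsilon$, both $S=(I-\tilde PK_1)^{-1}$ and $K_1S$ are therefore stable, and $S(i\omega_k)=0$. Now
\[
T(P,K+K_1)=T+T\begin{bmatrix}I\\0\end{bmatrix}K_1S\,[0\ \ I]\,T
\]
is stable, and its last $p$ rows are $S[0\ \ I]T$. Thus $K+K_1$ stabilizes $P$ and satisfies \eqref{eq:im}. It is sectorial, so the first paragraph completes the proof.
\end{proof}

\begin{lemma}\label{lem:fin}
Let $K$ be stable, and let $\nu(G(s),L(s))$ be bounded for large $|s|$ in some $\C_{-\alpha}$. Then $K+K_1$ stabilizes $P$ for some strictly proper rational $K_1$.
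\end{lemma}

\begin{proof}
The boundedly invertible map $(u,y)\mapsto(u-Ky,y)$ reduces the claim to $K=0$. Then $P$ is bounded for large $|s|$, so $P=P_u+P_s$ with $P_u$ strictly proper rational and $P_s$ stable. Let a strictly proper rational $K_0$ stabilize $P_u$. Then $Q=K_0(I-P_uK_0)^{-1}$ is stable and strictly proper.

The function $P_s(s)/(s+1)$ is a uniform limit on $\overline{\C_0}$ of stable strictly proper rational functions. Hence there is a stable rational $\hat P$ with $\|(P_s-\hat P)Q\|\le1/2$ on some $\C_{-\beta}$. The controller $K_1=K_0(I+\hat PK_0)^{-1}$ stabilizes $P_u+\hat P$, and $Q$ is the upper right block of $T(P_u+\hat P,K_1)$. By the small gain argument, $K_1$ stabilizes $P$.
\end{proof}

\subsection{Freezing the controller}
Write $z=x+iy$, $z_j=x_j+iy_j$ and $D_r=\{|z|\le r,\ y\ge0\}$. The harmonic measure of the arc of $D_r$ satisfies
\begin{equation}\label{eq:hm}
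\frac2\pi\arg\frac{r+z}{r-z}\le\frac{2y}{r},\qquad z\in D_{r/2}.
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $f$ be holomorphic near $D_r\times D_r$, and let $\eta>0$. Suppose that $f$ has no zero in $D_r\times D_r$ with $y_1=y_2$ or with $\eta\le y_1\le y_2$. Then every zero in $D_{r/2}\times D_{r/2}$ with $y_1<y_2$ satisfies $y_1\le4\eta y_2/r$.
\end{lemma}

\begin{proof}
Let $V$ be the set of zeros with $y_1<y_2$ in the interior of $D_r\times D_r$. It is open and closed in the zero set there, so it is empty or an analytic set of pure dimension one. On $V$ we have $y_1\le\min(y_2,\eta)$.

Let $h\ge0$ be harmonic in $D_r$ with boundary values $\min(y,\eta)$. The function $\psi=y_1-h(z_1)-h(z_2)$ is pluriharmonic and continuous up to the boundary. At a point of $\overline V\setminus V$, one of $z_1,z_2$ lies on $\partial D_r$, and so $\psi\le0$. The maximum principle on analytic sets \cite{Chi} gives $\psi\le0$ on $V$. Finally, $h(z)\le2\eta y/r$ on $D_{r/2}$ by \eqref{eq:hm}.
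\end{proof}

Suppose now that $K$ stabilizes $P_c$ for a non-meagre set of $c$. This set is covered by the closed sets
\[
\{c\in[j^{-1/2},j^{1/2}]:\ \nu(G(s),L(cs))\le j\text{ on }\C_{-1/j}\},\qquad j\text{ large}.
\]
One of them has an interior point $c_0$. After replacing $K(s)$ by $K(c_0s)$, there are $M\ge1$, $\alpha>0$ and $r\in(0,1/2]$ with
\begin{equation}\label{eq:unif}
\nu(G(s),L(cs))\le M\qquad(s\in\C_{-\alpha},\ |\log c|\le2r).
\end{equation}

Fix $\beta>0$ with $e^r\beta<\alpha$. For large $\omega$ we use the coordinate $\sigma$ and the number $\eta$ given by
\begin{equation}\label{eq:sigma}
\sigma(z)=i\omega\exp(-z+i\beta/\omega),\qquad\eta=4\omega^{-\kappa}.
\end{equation}
We have $\rp\sigma(z)=\omega e^{-x}\sin(y-\beta/\omega)$, so $\sigma(D_r)\subset\C_{-\alpha}$. Points with $y\ge\eta$ are mapped into $\Omega$. If $y_1=y_2$, then $\sigma(z_2)=c\,\sigma(z_1)$ with $|\log c|\le2r$. Negative frequencies are treated by complex conjugation.

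\begin{proposition}\label{prop:freeze}
Let Assumption \ref{ass:reg} and \eqref{eq:unif} hold. There are $\epsilon,\alpha'\in(0,1)$ with the following property. For each $\theta<\pi/2$ there is $R$ such that
\[
\nu(G(s),L(s'))\le4M
\]
whenever $|s|\ge R$, $s\in\C_{-\alpha'}$, $|s'-s|\le\epsilon|s|$ and $|\arg s'|\le\theta$.
\end{proposition}

\begin{proof}
If $s,s'\in\Omega$ are large, then $G(s)$ is close to $G(s')$, and \eqref{eq:unif} gives $\nu(G(s),L(s'))\le2M$. It remains to treat $s\notin\Omega$, and we may assume $\ip s>0$. Put $\omega=|s|$ and take $\alpha'\le\beta/3$. Then $s=\sigma(it_0)$ with $\beta/(2\omega)\le t_0\le\eta$. Also $s'=\sigma(z')$ with $|z'|\le3\epsilon$ and $\ip z'\ge\eta$, provided $\epsilon$ is small and $\omega$ is large.

Abbreviate $\nu(G(\sigma(z_1)),L(\sigma(z_2)))$ to $\nu(z_1,z_2)$. On $D_r\times D_r$ we know that
\begin{equation}\label{eq:known}
\nu\le M\ \text{ if }y_1=y_2,\qquad\nu\le2M\ \text{ if }y_1,y_2\ge\eta.
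\end{equation}

\emph{Step 1: comparable heights.} With $Q=r/(4\eta)$ we claim that
\begin{equation}\label{eq:step1}
\nu(z_1,z_2)\le2M\qquad(z_1,z_2\in D_{r/2},\ y_1\le y_2<Qy_1).
\end{equation}
Suppose this fails at some point. There we can choose a unit vector $g\in G$ and $l\in L$ with $|g-l|<1/(2M)$. Put $\Delta=(g-l)g^*$, let $\hat G,\hat L$ be holomorphic bases, and define
\[
f(z_1,z_2)=\det\big[(I-\Delta)\hat G(\sigma(z_1)),\ \hat L(\sigma(z_2))\big].
\]
Since $(I-\Delta)g=l$, the function $f$ vanishes at the chosen point. Wherever $\nu\le2M$, we have $f=\det(I-\Delta\Pi)\det[\hat G,\hat L]\ne0$. In view of \eqref{eq:known}, this contradicts Lemma \ref{lem:zeros}.

\emph{Step 2: all heights.} Partition the Grassmannian of $m$-planes into $J_1$ cells so small that $\nu(G,L)\le2M$ implies $\nu(\tilde G,L)\le3M$ when $G$ and $\tilde G$ lie in one cell. Since $\eta/t_0\le C\omega$ and $Q=r\omega^\kappa/16$, we can cover $[t_0,\eta]$ by $J_2=\lceil3/\kappa\rceil$ intervals whose endpoints have ratio less than $Q$. The number $J=J_1J_2+1$ does not depend on $\omega$. For $1\le j\le J$ and $t\in[t_0,\eta]$ set
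\[
r_j=4^{-j}r,\qquad m_j(t)=\max\{\nu(it,z):|z|\le r_j,\ y\ge t\}.
\]
For large $\omega$ these functions are continuous with values in $[1,\infty]$. They decrease with $j$, and $m_j(\eta)\le2M$.

Suppose that $m_J(t_0)\ge4M$. Then each equation $m_j(t)=4M$ has a largest solution $t_j$, and $t_1\ge\dots\ge t_J$. By the pigeonhole principle there are $k<j$ such that $t_k<Qt_j$ and such that $G(\sigma(it_k))$ and $G(\sigma(it_j))$ lie in one cell.

On $\{|z|\le r_k,\ y\ge t_k\}$ the function $\log\nu(it_k,z)$ is at most $\log4M$. It is subharmonic there, being the logarithm of the norm of a holomorphic projection. On the chord $y=t_k$ it is at most $\log M$. By \eqref{eq:hm} and $r_j\le r_k/4$,
\[
\nu(it_k,z)\le4^{1/2}M=2M\qquad(|z|\le r_j,\ y\ge t_k).
\]
Hence $\nu(it_j,z)\le3M$ for these $z$. For $|z|\le r_j$ and $t_j\le y\le t_k$, \eqref{eq:step1} gives $\nu(it_j,z)\le2M$. Thus $m_j(t_j)\le3M$, a contradiction.

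So $m_J(t_0)<4M$, and the proposition holds with $\epsilon=r_J/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:im} gives (c)$\Rightarrow$(d). Assume (b), and normalize $K$ so that \eqref{eq:unif} holds. We rotate the two halves of $K$ towards each other and join them by a Cauchy integral.

Choose $\gamma$ so that $K$ is bounded on $\C_{\gamma-1}$. Then $k(z)=K(\gamma+e^z)$ is bounded on the strip $|y|\le\pi/2$. Inside the strip, Cauchy's formula gives $k=k_++k_-$, where
\[
k_\pm(z)=\mp\frac1{2\pi i}\int_{\R\pm i\pi/2}\frac{k(t)e^{-(t-z)^2}}{t-z}\,dt.
\]
The function $k_\pm$ is holomorphic on $\{\pm y<\pi/2\}$. It and its derivative are bounded on every closed horizontal strip in that half-plane. For small $\delta>0$ define
\[
K_\delta(s)=k_+(\log(s+1)-i\delta)+k_-(\log(s+1)+i\delta).
\]
This function is bounded and holomorphic for $|\arg(s+1)|<\pi/2+\delta/2$. It is therefore stable and sectorial.

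Let $s\in\C_{-1}$ with $\ip s\ge0$, and put $z=\log(s+1)$ and $s'=\gamma+(s+1)e^{-i\delta}$. Then
\[
\|K_\delta(s)-K(s')\|=\|k_-(z+i\delta)-k_-(z-i\delta)\|\le C\delta,
\]
with $C$ independent of $\delta$. For large $|s|$ we have $|s'-s|\le2\delta|s|$ and $|\arg s'|\le\pi/2-\delta/2$. The case $\ip s\le0$ is symmetric.

Fix $\delta$ small. By Proposition \ref{prop:freeze} and the uniform continuity of $1/\nu$, the graph $L_\delta$ of $K_\delta$ satisfies $\nu(G(s),L_\delta(s))\le8M$ for large $|s|$ in $\C_{-\alpha'}$. Lemma \ref{lem:fin} now gives (c).
\end{proof}

\section{Port-Hamiltonian systems}\label{sec:phs}

Let $P_k\in\C^{n\times n}$ satisfy $P_k^*=(-1)^{k+1}P_k$ for $1\le k\le N$, with $P_N$ invertible. Let $P_0,\HH\in L^\infty(a,b;\C^{n\times n})$, where $\HH$ is Hermitian and uniformly positive. \emph{We assume throughout that $P_0$ and $\HH$ are $C^\infty$ near $a$ and $b$.} No sign condition is placed on $P_0$. Put $d=nN$ and
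\[
\J w=\sum_{k=0}^NP_kw^{(k)},\qquad\Phi w=\big(w(b),\dots,w^{(N-1)}(b),w(a),\dots,w^{(N-1)}(a)\big).
\]
The plant is
\begin{equation}\label{eq:ph}
\dot x=\J(\HH x),\quad W_0\Phi(\HH x)=0,\quad W_B\Phi(\HH x)=u,\quad y=W_C\Phi(\HH x)
\end{equation}
on $L^2(a,b;\C^n)$ with the inner product $\langle\cdot,\HH\cdot\rangle$. The matrices $W_0,W_B,W_C$ have $d-m$, $m$ and $p$ rows. For $F\in\C^{m\times p}$ let
\[
W[F]=\begin{bmatrix}W_0\\W_B-FW_C\end{bmatrix},\qquad W=W[0].
\]
We assume that $W$ has rank $d$ and that the operator $A$ obtained for $u=0$ generates a $C_0$-semigroup. Thus \eqref{eq:ph} is a boundary control and observation system as in \cite{HP}, with arbitrary boundary inputs and outputs.

Set $E_s=s\HH^{-1}-\J$. Let the $2d\times d$ matrix $\Psi_0(s)$ map the Cauchy data at $a$ of a solution of $E_sw=0$ to $\Phi w$. It is entire, $|\Psi_0(s)v|\ge|v|$, and $\log\|\Psi_0(s)\|\le C(1+|s|)$. We have
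\begin{equation}\label{eq:chi}
P=W_C\Psi_0(W\Psi_0)^{-1}\begin{bmatrix}0\\I\end{bmatrix},\qquad\chi_F:=\det(W[F]\Psi_0)=\chi_0\det(I-FP).
\end{equation}
The zeros of $\chi_0$ are the eigenvalues of $A$. Replacing $\HH$ by $c\HH$ replaces $E_s$ by $E_{s/c}$, and $P$ by $P_c$.

On any set where $|s|\ge1$ and the resolvent of $A$ is bounded,
\begin{equation}\label{eq:ell}
|\Phi w|\le C|s|^2\big(\|E_sw\|+|W\Phi w|\big),\qquad w\in H^N(a,b;\C^n).
\end{equation}
To see this, subtract a fixed linear lifting of $W\Phi w$, apply the resolvent bound, and use $\|w\|_{H^N}\le C(\|E_sw\|+|s|\|w\|)$.

We call the plant \emph{non-collocated} if each row of $W_0$ involves only one endpoint, $W_B$ involves only one endpoint, and $W_C$ involves only the other. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:far}
The plant \eqref{eq:ph} satisfies Assumption \ref{ass:reg} with $\kappa=1/(4N)$, so Theorem \ref{thm:main} applies to it. If it is non-collocated, then $P(s)=O(|s|^{-j})$ as $s\to\infty$ in $\Omega$, for every $j$.
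\end{lemma}

To pass from transfer functions to states, put $\D=\{w\in H^N:W_0\Phi w=0\}$ and $\Gamma w=(W_B\Phi w,W_C\Phi w)$. We say that the plant has \emph{no hidden unstable modes} if there are $\alpha,C>0$ such that, for all $s\in\C_{-\alpha}$,
\begin{enumerate}[(H1)]
\item $\|w\|\le C|\Gamma w|$ for all $w\in\D$ with $E_sw=0$;
\item for every $f\in L^2$, some $w\in\D$ satisfies $E_sw=f$ and $\|w\|+|\Gamma w|\le C\|f\|$.
\end{enumerate}
Both conditions are necessary for an exponentially stable well-posed closed loop. For (H1), feed in $(u_d,y_{ref})=\Gamma w$. For (H2), feed in the distributed force $f$.

Condition (H2) makes $W_0\Psi_0(s)$ surjective. With (H1), the spaces $\Gamma(\D\cap\ker E_s)$ then form a holomorphic family of dimension $m$, so they equal $G(s)$ on $\C_{-\alpha}$. Subtracting the solution given by (H2), we obtain
\begin{equation}\label{eq:state}
\|w\|+|\Gamma w|\le C\,\nu(G(s),L)\big(\|E_sw\|+\dist(\Gamma w,L)\big),\qquad w\in\D,
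\end{equation}
for every $p$-plane $L$ complementary to $G(s)$. In particular, a controller that stabilizes $P$ also makes the closed-loop transfer function from distributed forces to the plant state stable.

\section{Finite-dimensional controllers for first-order systems}\label{sec:first}

Let $N=1$. We assume that the system is \emph{regularly diagonalizable with constant multiplicities}. This means that $P_1\HH=S^{-1}\Lambda S$, where $S$ and $\Lambda=\diag(\lambda_j)$ are $C^1$, and that any two of the real functions $\lambda_j$ are either identical or nowhere equal.

In the variable $v=SP_1w$, the equation $E_sw=0$ reads $v'=(s\Lambda^{-1}+B)v$ with $B\in L^\infty$. Let $v_{in}$ collect the values $v_j(b)$ for $\lambda_j>0$ and $v_j(a)$ for $\lambda_j<0$. Let $v_{out}$ collect the values at the opposite ends, and write $\Phi w=\Phi_{in}v_{in}+\Phi_{out}v_{out}$.

We use two known facts. The boundary matrix $W[F]$ defines a semigroup generator if and only if $W[F]\Phi_{in}$ is invertible \cite{JMZ}. In that case the system is well-posed, and in particular its boundary traces are admissible observations \cite{ZLMV}.

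Let $B_0$ retain the entries $B_{jk}$ with $\lambda_j\equiv\lambda_k$, and let $U$ be the transition matrix of $v'=B_0v$ from $a$ to $b$. Let $U_0$ equal $U^{-1}$ on the blocks with $\lambda_j>0$ and $U$ on the other blocks. With $\tau_j=\int_a^b|\lambda_j|^{-1}$, define
\[
\Psi_\infty(s)=\Phi_{in}+\Phi_{out}\diag(e^{-s\tau_j})U_0,\qquad\chi_F^\infty(s)=\det(W[F]\Psi_\infty(s)).
\]
Thus $\chi^\infty_F$ is an exponential polynomial with constant term $\det(W[F]\Phi_{in})$.

\begin{lemma}\label{lem:first}
For large $|s|$ in $\C_{-1}$, the solutions of $E_sw=0$ are parametrized by $v_{in}$. We have $\Phi w=\Psi(s)v_{in}$, where $\Psi$ is holomorphic and $\Psi(s)-\Psi_\infty(s)\to0$ as $|s|\to\infty$.
\end{lemma}

\begin{proof}
Integrating each component from its incoming end gives
\[
\|v\|_\infty\le|v_{in}|+C\|v\|_\infty/\rp s,\qquad|v_{out}|\le e^{-\tau\rp s}|v_{in}|+C\|v\|_\infty/\rp s,
\]
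where $\tau=\min\tau_j$ and $\rp s>0$. This settles the case $\rp s\to\infty$.

For bounded $\rp s$, put $v=e_s\tilde v$ with $e_s(\zeta)=\exp(s\int_a^\zeta\Lambda^{-1})$. The new coefficient $e_s^{-1}Be_s$ is bounded. By the Riemann--Lebesgue lemma it converges weak-$*$ to $B_0$ as $|\ip s|\to\infty$. By the Arzel\`a--Ascoli theorem the transition matrices converge. Hence $v(b)=(e_s(b)U+o(1))v(a)$, which we solve for $v_{out}$.
\end{proof}

In particular, $P(s)$ converges uniformly to a matrix $D$ as $\rp s\to\infty$. The constant term of $\chi_F^\infty$ equals $\det(W\Phi_{in})\det(I-FD)$.

\begin{theorem}\label{thm:first}
Let the first-order plant \eqref{eq:ph} be regularly diagonalizable with constant multiplicities and have no hidden unstable modes. The following are equivalent.
\begin{enumerate}[(a)]
\item The robust output regulation problem is solvable.
\item A finite-dimensional controller solves it.
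\item \textup{(Z)} holds, and there is $F\in\C^{m\times p}$ with
\begin{equation}\label{eq:test}
\inf_{\rp s\ge0}|\chi_F^\infty(s)|>0.
\end{equation}
\end{enumerate}
More precisely, if $K$ stabilizes $P_c$ for a non-meagre set of $c$, then every limit point $F$ of $K(s)$ as $s\to+\infty$ satisfies \eqref{eq:test}.

The controller in \textup{(b)} can be chosen with any feedthrough $F$ that satisfies \eqref{eq:test}. For all $c$ near $1$, its minimal realization then gives an exponentially stable closed-loop semigroup, and $e^{\alpha t}e(t)\in L^2(0,\infty)$ for some $\alpha>0$ and all initial states.
\end{theorem}

\begin{proof}
\emph{Necessity.} Normalize $K$ as in \eqref{eq:unif}. This does not change its limit points along the real axis. Take $\epsilon$ and $\alpha'$ from Proposition \ref{prop:freeze}, with $\alpha'$ so small that (H1) and (H2) hold on $\C_{-\alpha'}$. Put $\theta=\pi/2-\epsilon/2$.

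First let $F=\lim K(s_j')$, where $s_j'\to\infty$ on one of the rays $\arg s'=\pm\theta$, and let $L_F$ be the graph of $F$. For large $j$, the proposition gives $\nu(G(s),L_F)\le8M$ on
\[
\mathcal B_j=\{s\in\C_{-\alpha'}:\big|s\mp i|s'_j|\big|<\epsilon|s_j'|/4\}.
\]
These sets contain points with arbitrarily large real part, so $I-FD$ is invertible. Thus $\chi_F^\infty$ has a nonzero constant term. By \eqref{eq:state}, $\det(W[F]\Psi)$ has no zero in $\mathcal B_j$.

Almost periods are relatively dense. So there are real $t_j$ with $t_j/|s_j'|\to\pm1$ and $e^{-it_j\tau_k}\to1$ for all $k$. Then $\det(W[F]\Psi(s+it_j))\to\chi_F^\infty(s)$ locally uniformly. By Hurwitz's theorem, $\chi_F^\infty$ has no zero in $\C_{-\alpha'}$. The same holds for every limit of its vertical translates, since all of these have the same constant term. This proves \eqref{eq:test} for such $F$. These limit points form a compact set, so the infimum in \eqref{eq:test} has a common lower bound $\delta>0$ on it.

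Next consider, for $\rp s\ge0$,
\[
\phi(s)=\liminf_{s'\to\infty,\ |\arg s'|\le\theta}|\chi^\infty_{K(s')}(s)|.
\]
The function $\phi$ is continuous because $K$ is bounded at infinity in the sector. If $\phi(s)>0$, then $s'\mapsto1/\chi^\infty_{K(s')}(s)$ is bounded and holomorphic in the far part of the sector. The Phragm\'en--Lindel\"of principle then gives $\phi(s)\ge\delta$. Moreover, \eqref{eq:unif} and $P(s')\to D$ keep $\det(I-K(s')D)$ away from zero, so $\phi(s)>0$ for large $\rp s$. By connectedness, $\phi\ge\delta$ everywhere. This proves the claim about limit points, and with it (a)$\Rightarrow$(c).

\emph{Sufficiency.} By uniform continuity, \eqref{eq:test} extends to some $\C_{-\alpha}$. By Lemma \ref{lem:first},
\[
P(I-FP)^{-1}=W_C\Psi(W[F]\Psi)^{-1}\begin{bmatrix}0\\I\end{bmatrix}
\]
is bounded there for large $|s|$. Lemma \ref{lem:fin} with $K=F$, followed by Lemma \ref{lem:im}, gives a rational solution with feedthrough $F$. So (c) implies (b), which trivially implies (a).

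Take a minimal realization $(\mathcal G_1,\mathcal G_2,K_0,F)$ of this solution. Then
\[
L(s)=\{(K_0z+Fy,y):(s-\mathcal G_1)z=\mathcal G_2y\}.
\]
The matrix $W[F]\Phi_{in}$ is invertible, so the plant with the feedback $F$ generates a semigroup and has an admissible output. As in \cite[Sec.~2]{HP}, the closed-loop operator generates a semigroup with admissible error output. Its resolvent is compact. By \eqref{eq:state} and minimality, it has no eigenvalue in $\overline{\C_0}$, and by \eqref{eq:state} its resolvent is bounded there for large $|s|$. The Gearhart--Pr\"uss theorem gives exponential stability.

The same argument applies for all $c$ near $1$. Every trajectory is the sum of a free motion and the steady-state motion, whose error is zero. Admissibility therefore gives the error estimate.
\end{proof}

For example, a controller with $K(s)\to0$ as $s\to+\infty$ can be robust only if $\chi_0^\infty$ satisfies \eqref{eq:test}. In that case the plant has only finitely many eigenvalues in $\overline{\C_0}$.

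\section{Non-collocated systems of arbitrary order}\label{sec:noncol}

In this section $K$ need only be polynomially bounded on some right half-plane, and stability is tested only through eigenvalues. A number $s$ is a \emph{closed-loop eigenvalue} for $c\HH$ if some nonzero $w\in\D$ satisfies $E_{s/c}w=0$ and $\Gamma w\in L(s)$. We say that $K$ \emph{achieves the rate $\alpha$ for $c$} if $K$ is meromorphic on $\C_{-c\alpha}$ and there is no closed-loop eigenvalue in that half-plane.

\begin{theorem}\label{thm:noncol}
Let the plant \eqref{eq:ph}, of any order, be non-collocated. Suppose that $A$ is a bounded perturbation of a skew-adjoint operator and that
\[
\rp\langle Ax,x\rangle\ge-\mu\|x\|^2,\qquad x\in D(A),
\]
for some $\mu\ge0$. Let $K$ be polynomially bounded on some right half-plane. Then the set of $c>0$ for which $K$ achieves a rate greater than $\mu$ is meagre.

In particular, if $A$ is skew-adjoint, no such controller stabilizes the system exponentially for all $c$ in an interval.
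\end{theorem}

\begin{proof}
Take a left coprime factorization $K=X^{-1}Y$ and define
\[
f(s_1,s_2)=\det\left(\begin{bmatrix}W_0\\X(s_2)W_B-Y(s_2)W_C\end{bmatrix}\Psi_0(s_1)\right).
\]
The closed-loop eigenvalues are the numbers $cs$ with $f(s,cs)=0$. Where $K(s_2)$ is finite, $f$ is a nonzero multiple of $\chi_{K(s_2)}(s_1)$. By \eqref{eq:chi} and Lemma \ref{lem:far}, $f(s,cs)\ne0$ for large real $s$. By Hurwitz's theorem, the set of $c$ for which a given rate $\alpha$ is achieved is closed.

Suppose the theorem fails. Then one of these sets, with a rational $\alpha>\mu$, contains an interval. After rescaling $K$, we have $f(s,cs)\ne0$ for $s\in\C_{-\alpha}$ and $|\log c|\le2r$. Choose $\mu<\mu_1<\mu_2<\beta<\alpha$, and decrease $r$ so that $e^r\beta<\alpha$.

The operator $A$ has infinitely many eigenvalues $\lambda$, all with $-\mu\le\rp\lambda\le C$. This is clear if $A$ is skew-adjoint. In general it follows from Keldysh's theorem \cite[Ch.~V]{GK}: a bounded perturbation of a skew-adjoint operator with Hilbert--Schmidt resolvent has a complete system of root vectors. We may assume that $\omega=\ip\lambda\to+\infty$ along a sequence. We use the coordinate \eqref{eq:sigma} in both variables of $f$.

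\emph{Step 1: freezing.} Fix $B>\beta$ so large that $\|K(\sigma(z))\|\le\omega^C$ for $z\in D_r$ with $y\ge B/\omega$. We know that $f\ne0$ if $y_1=y_2$. By Lemma \ref{lem:far},
\begin{equation}\label{eq:farzero}
f\ne0\quad\text{if }y_1\ge\eta\text{ and }y_2\ge B/\omega.
\end{equation}
Put $z_2^*=2iB/\omega$ and $F=K(\sigma(z_2^*))$. By Lemma \ref{lem:zeros}, a zero $(z_1,z_2^*)$ with $z_1\in D_{r/2}$ and $y_1<2B/\omega$ has $y_1=O(\eta/\omega)$.

For zeros with $y_1>y_2$, use the variables $\tilde z_j=z_j-iB/\omega$ on $D_{r/2}$. By \eqref{eq:farzero}, all zeros there have $\tilde y_1<\eta$. Suppose that those with $\tilde y_2<\tilde y_1$ in $D_\varrho\times D_\varrho$ satisfy $\tilde y_2<\eta'$. Lemma \ref{lem:zeros}, with the variables exchanged, improves this to $\tilde y_2<4\eta\eta'/\varrho$ in $D_{\varrho/2}\times D_{\varrho/2}$. We start from $\eta'=\eta$. After a number of steps depending only on $\kappa$, we reach $\tilde y_2<B/\omega$, which excludes $z_2=z_2^*$.

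Since $\mu_2<\beta$, there is therefore $\epsilon\in(0,1/2)$ such that, for large $\omega$,
\begin{equation}\label{eq:zerofree}
\chi_F(s)\ne0\qquad(|s-i\omega|\le2\epsilon\omega,\ \rp s\ge-\mu_2).
\end{equation}

\emph{Step 2: a static gain cannot satisfy \eqref{eq:zerofree}.} Let $\Delta=\chi_F/\chi_0=\det(I-FP)$, $\Sigma=4\omega^{1-\kappa}$ and $\xi=s+\mu_1-i\omega$. On the rectangle $0\le\rp\xi\le2\Sigma$, $|\ip\xi|\le\epsilon\omega$, consider
\[
\Theta(s)=\overline{\Delta(-2\mu_1-\bar s)}\big/\Delta(s).
\]
The resolvent of $A$ is bounded for $\rp s\le-\mu_1$. By \eqref{eq:ell}, the numerator is thus holomorphic and at most $\omega^C$ in modulus. By \eqref{eq:zerofree}, $1/\Delta$ is holomorphic, and it vanishes at $s=\lambda$. So $\Theta$ is holomorphic and vanishes at $\xi=\ell:=\rp\lambda+\mu_1$, where $\mu_1-\mu\le\ell\le C$.

On the left side of the rectangle, $|\Theta|=1$. Lemma \ref{lem:far} also applies to the time-reversed plant, whose generator is $-A$ and whose transfer function is $P(-s)$. Hence $\Theta=1+O(\omega^{-2})$ for $\rp\xi\ge\Sigma$.

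We also need a crude bound on the horizontal sides. In the region \eqref{eq:zerofree}, both $\log|\chi_0|$ and $\log|\chi_F|$ are at most $C\omega$. On the right side of the rectangle, \eqref{eq:ell} gives $\log|\chi_0|\ge-C\log\omega$, and the same bound follows for $\chi_F=\chi_0\Delta$. Apply Harnack's inequality to $C\omega-\log|\chi_F|$ in discs of radius $2\Sigma+\mu_2-\mu_1$ centred on that side. It gives $\log|\chi_F|\ge-C\omega^2$, and so $\log|\Theta|\le C\omega^2$, throughout the rectangle.

The function $g=\Theta\cdot(\xi+\ell)/(\xi-\ell)$ is holomorphic on the rectangle. We have $\log|g|=0$ on the left side and $\log|g|\le(1+o(1))\ell/\Sigma$ on the right side. On the horizontal sides $\log|g|\le C\omega^2$. Their harmonic measure seen from $\xi=\Sigma$ is $O(e^{-\pi\epsilon\omega/(2\Sigma)})$, which decays faster than every power of $\omega$. The maximum principle gives
\[
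\log|g|\le(1+o(1))\,\ell/\Sigma\qquad\text{at }\xi=\Sigma.
\]
Direct evaluation at that point gives $\log|g|=(2+o(1))\ell/\Sigma$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An Euler--Bernoulli beam}
Consider $\rho\,\partial_t^2\varphi=-\partial_\zeta^2(EI\,\partial_\zeta^2\varphi)$ on $[0,1]$, clamped at $0$. The coefficients are bounded, uniformly positive and smooth near the ends. As in \cite{HP}, this is a second-order system with $\HH x=(\partial_t\varphi,EI\,\partial_\zeta^2\varphi)$.

Let the inputs be the force and moment at the tip, and let the outputs be the force and moment at the root. The plant is non-collocated, and $A$ is skew-adjoint. Multiplying Young's modulus by $c^2$ has the same effect as replacing $\HH$ by $c\HH$, after a rescaling of the velocity that leaves the inputs and outputs unchanged. By Theorem \ref{thm:noncol}, every polynomially bounded linear time-invariant controller fails to stabilize this beam exponentially for a residual set of such factors. The robust output regulation problem therefore has no solution.

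\subsection{Two transport equations}
Take two unit-speed transport equations on $[0,1]$, joined in a loop with total reflection coefficient $\varrho$. Let the input enter the first equation, and measure its outflow. Then, up to a constant factor,
\[
\chi_F^\infty(s)=1-Fe^{-s}-\varrho e^{-2s}.
\]
Condition \eqref{eq:test} asks that $1-Fz-\varrho z^2$ have no zero with $|z|\le1$. Some $F$ achieves this if and only if $|\varrho|<1$. The plant of \cite{BCH} has $\varrho=1$, so the lack of robustness found there is shared by every controller.

\subsection{A second-order system that needs an infinite-dimensional controller}\label{sec:counter}
Let $m=p=2$, and let $e_1,e_2$ be the standard basis. We use seventeen minimal triples $(A_j,B_j,C_j)$ with signs $\varsigma_j$. Sixteen of them are
\[
(-1,\ 10\vartheta e_k^\top,\ e_l),\qquad k,l\in\{1,2\},\quad\vartheta\in\{\pm1,\pm i\},
\]
with $\varsigma_j=-1$ if $k=l=2$ and $\varsigma_j=1$ otherwise. The last one has $\varsigma_{17}=1$ and
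\[
A_{17}=\diag(1,-2),\qquad B_{17}=\diag(2,-2),\qquad C_{17}=[e_2\ \ e_1].
\]
For a gain $F$, the matrices $A_j+B_jFC_j$ are
\begin{equation}\label{eq:cl}
-1+10\vartheta F_{kl}\qquad\text{and}\qquad\begin{bmatrix}1+2F_{12}&2F_{11}\\-2F_{22}&-2-2F_{21}\end{bmatrix}.
\end{equation}

Choose distinct $\theta_j\in(0,1/2)$. On $[0,2\pi]$ consider
\begin{gather*}
\partial_tx_j=-i\varsigma_jx_j''+A_jx_j,\qquad y=\textstyle\sum_jC_jx_j(0),\\
x_j(2\pi)=e^{2\pi i\theta_j}x_j(0),\qquad e^{-2\pi i\theta_j}x_j'(2\pi)-x_j'(0)=2\pi i\varsigma_jB_ju.
\end{gather*}
After row operations this has the form \eqref{eq:ph} with $N=2$ and $\HH=I$. A Fourier expansion gives
\[
P(s)=\sum_j\sum_{k\in\mathbb Z}C_j\big(s-i\varsigma_j(k+\theta_j)^2-A_j\big)^{-1}B_j.
\]
The numbers $|k+\theta_j|$ are uniformly separated. Hence, as $s\to\infty$, the function $P(s)$ equals the term with the nearest resonance $i\varsigma_j(k+\theta_j)^2$ up to $O(|s|^{-1/2}\log|s|)$. There are no hidden unstable modes, because at most one unstable mode is close to any given $s$, and $B_{17}$ and $C_{17}$ are invertible.

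For every $F$, one of the matrices \eqref{eq:cl} has an eigenvalue in $\C_0$. Indeed, if the scalar ones do not, then $|\rp F_{kl}|,|\ip F_{kl}|\le1/10$, and Gershgorin's theorem applies to the last one. Let $K$ be rational with $K(\infty)=F$. Along the resonances of the offending block, the vertical translates of $T(P,K)$ converge to a function with a pole in $\C_0$. So no finite-dimensional controller stabilizes $P$.

On the other hand,
\[
K(s)=\diag\big((s+1)^{2i},(s+1)^{-2i}\big)
\]
is stable and sectorial. The modulus of its first entry tends to $e^{-\pi}<1/10$ as $s\to+i\infty$, and so does that of its second entry as $s\to-i\infty$. For $F=K(s)$, the last matrix in \eqref{eq:cl} has trace $-1$ and determinant $2$. Near each large resonance, the relevant matrix in \eqref{eq:cl} is thus bounded, with spectrum in $\rp s\le-1/2$. Far from the resonances, $P$ is small. Hence Lemma \ref{lem:fin} applies with $\alpha=1/4$ and gives a sectorial stabilizing controller.

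Since $\det P\not\equiv0$, condition (Z) holds whenever the $\omega_k$ avoid a discrete set. For such frequencies the robust output regulation problem is solvable, but not by a finite-dimensional controller.

\section{Conclusions}

When the time scale is uncertain, sectorial controllers can regulate every plant in our class that any proper linear time-invariant controller can regulate. For the first-order systems of Theorem \ref{thm:first}, the architecture of \cite{HP}, a static feedback plus a finite-dimensional part, is already sufficient. For lossless non-collocated systems of any order, robust exponential regulation is impossible.

We have not treated nonlinear or time-varying controllers. For $N\ge2$, Theorem \ref{thm:main} identifies a sufficient class of controllers, but it does not give a test as explicit as \eqref{eq:test}.

\appendix
\section{Proof of Lemma \ref{lem:far}}

Let $s\in\Omega$ be large and put $\rho=s^{1/N}$, so that $\rp s/|s|\ge|\rho|^{-1/4}$. Put $H_0=\HH(a)^{-1}$. The matrix $i^{N-1}P_N$ is Hermitian. Hence $P_N^{-1}H_0$ is diagonalizable, and the roots $\lambda$ of $\det(H_0-\lambda^NP_N)=0$ satisfy $\lambda^N\in i^{N-1}\R\setminus\{0\}$.

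The argument of each root is therefore at least $\pi/(2N)$ away from $\pm\pi/2$. It follows that $\rp(\lambda\rho)$ has the sign of $\rp\lambda$ and that $|\rp(\lambda\rho)|\ge c_1|\rho|^{3/4}$ for some $c_1>0$. By continuity, the number of roots with $\rp\lambda<0$ is the same for every positive definite $H_0$.

Put $\xi=\rho(\zeta-a)$. Taylor expansion of the coefficients at $a$ gives the formal series
\[
\rho^{-N}E_s\sim\sum_{l\ge0}\rho^{-l}M_l,\qquad M_0=H_0-P_N\partial_\xi^N,
\]
where the differential operator $M_l$ has polynomial coefficients of degree at most $l$. Let $\mathcal E_k$ consist of the sums of terms $p(\xi)e^{\lambda\xi}$, where $\lambda$ is a root with $\rp\lambda<0$ and $p$ is a vector polynomial of degree at most $k$. Diagonalization shows that $M_0\mathcal E_{k+1}\supset\mathcal E_k$. For each $v_0\in\mathcal E_0\cap\ker M_0$ we can therefore solve recursively
\[
M_0v_j=-\sum_{l=1}^jM_lv_{j-l},\qquad v_j\in\mathcal E_{2j}.
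\]
Let $w$ be $\sum_{j<J}\rho^{-j}v_j(\xi)$ multiplied by a fixed cutoff equal to $1$ near $a$. By Taylor's theorem, and up to exponentially small cutoff errors,
\[
|\rho^{-N}E_sw|\le C|\rho|^{-J}(1+|\xi|)^{2J}e^{-c_1|\rho|^{-1/4}|\xi|}\le C|\rho|^{-J/2}.
\]

Repeat the construction at $b$, using the roots with positive real part. We obtain $d$ functions in total, each with $\|E_sw\|\le C|s|^{1-J/(2N)}$. Their traces form a $2d\times d$ matrix $\Psi_J$ of Laurent polynomials in $\rho$, and each column involves only one endpoint. After the rows containing $k$th derivatives are divided by $\rho^k$, this matrix converges to an injective one. Hence $|v|\le C|\Psi_Jv|$.

For $J>6N$, \eqref{eq:ell} now gives $\|(W\Psi_J)^{-1}\|\le C|s|^2$. Define
\[
P_J=W_C\Psi_J(W\Psi_J)^{-1}\begin{bmatrix}0\\I\end{bmatrix}.
\]
Apply \eqref{eq:ell} to the difference between the exact and approximate solutions with the same input. This gives
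\[
\|P(s)-P_J(s)\|\le C|s|^{5-J/(2N)}.
\]
The function $P_J$ is rational in $\rho$, so its graph has a limit as $\rho\to\infty$. Taking $J>10N$ proves Assumption \ref{ass:reg}.

If the plant is non-collocated, the system $W\Psi_Jv=(0,u)$ splits into one system for each endpoint. The system at the measured endpoint is homogeneous, so that part of $v$ vanishes. Thus $P_J=0$ for all large $J$, which proves the second claim. \qed

\end{document}
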